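# A Sharp Condition for the Flat-Foot Impact Model of Bipedal Walking under Plastic, No-Slip Corner Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Stability proofs for three-dimensional walking usually assume that the corners of a landing foot reach the ground together. An arbitrarily small attitude error replaces this single impact by a sequence of corner impacts, which may be infinite. This paper determines when the replacement is harmless. We consider a full-order robot with a convex polygonal sole, plastic impacts, and a landing foot that neither slips nor spins. The contact of the other foot is prescribed. We derive finitely many inequalities in the sole geometry and the effective inertia of the foot. Suppose that they are solvable, that the feedback is Lipschitz, and that the planned center of pressure is inside the sole. Then a descending foot with a small tilt $\delta$ lies flat after time $O(\sqrt\delta)$, and the state is then within $O(\delta)$ of the single-impact prediction. The condition is sharp outside a null set of inertia matrices. If it fails, then at an open set of descending velocities, arbitrarily small tilts cause rocking of a fixed size under all torques obeying a given bound. For a rectangular sole with symmetric inertia, the condition is one closed-form inequality. Under an additional small-gain condition, exponential convergence of the sampled global-position tracking error carries over to corner-by-corner contact.*

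## 1 Introduction

A hybrid model of bipedal walking is a cycle of continuous domains joined by discrete events, of which foot landings are the most abrupt [1]. In three dimensions, a landing is detected by one equation, which says that the lowest point of the foot has reached the ground. The impact map then stops a whole sole or a whole heel. The two statements agree only if the foot is exactly level.

Many walking controllers are certified on such models. Zhao et al. [2] designed multi-contact gaits for a prescribed cycle of domains. Gu et al. [3] studied global-position tracking (GPT) for fully actuated walking. Gao et al. [4] extended GPT to a two-domain gait that lands on a flat sole and a three-domain gait that lands on a heel line. Their controller reduces errors asymptotically, so the foot generally lands with some tilt. A certificate for the prescribed cycle is then useful only if a small tilt has a small effect.

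Nearly simultaneous impacts can have very different outcomes, as Remy [5] and Halm and Posa [6] showed for legged systems. Positive results therefore need hypotheses. Ballard [7] proved continuous dependence for constraints that are orthogonal in the kinetic metric. For plastic impacts, Paoli [8] allowed independent constraints whose normals have pairwise nonpositive inner products. Pace and Burden [9] obtained piecewise differentiability for orthogonal constraints and finitely many impacts. Rijnen et al. [10] derived a first-order approximation for associative impact maps. The angle conditions of [7–9] cannot hold for a sole with four or more corners. Its normals lie in an open half-space of $\mathbb R^3$, where vectors with pairwise nonpositive products must be independent.

The closest work is by Baranyai and Várkonyi [11,12]. They studied a single rigid body falling almost flat, using linearized kinematics and Newtonian restitution. For force-free motion, they gave sufficient conditions for complete chatter and conjectured exact ones, with an eigenvalue test for regular polygons. The picture of impacts traveling around the polygon, and the use of invariant cones to study it, are theirs.

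This paper treats plastic impacts for any convex polygon, any effective inertia, and the nonlinear dynamics of a robot under feedback. Under the assumptions of Section 2, the contributions are:

- (a) A finite condition under which the flat-foot impact model has an error of the order of the tilt, at every descending velocity.
- (b) A converse, valid outside a null set of inertia matrices, that applies to every controller with bounded torques.
- (c) A transfer of exponential tracking estimates to corner-by-corner contact, under a small-gain condition.
- (d) A closed-form criterion for symmetric rectangular feet, and a proof that sufficiently round soles rock.

Section 2 presents the model, and Section 3 the landing condition. Section 4 states the main results. Section 5 treats heel-line landings, and Section 6 gives examples. Sections 7 and 8 discuss limitations and conclude. Full proofs are in Appendix A.

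## 2 FULL-ORDER DYNAMIC MODELING OF A TILTED LANDING

### 2.1 Generalized Coordinates

The sole is a convex polygon with corners $p_1,\dots,p_m\in\mathbb R^2$, where $m\ge3$. Let $h$ be the height of its origin above the horizontal ground. Let $\sigma\in\mathbb R^2$ contain the vertical components of its two axes. With $y=(h,\sigma)$, the height of corner $i$ is exactly the linear function $\ell_i(y)=h+\sigma^Tp_i$. Nonpenetration means
$$y\in K:=\{y:\ell_i(y)\ge0\text{ for all }i\}.$$
The cone $K$ is pointed and has nonempty interior. Its facet $K_i=K\cap\ker\ell_i$ represents contact at corner $i$. Its edges represent contact along the sides of the sole, and its apex represents a flat foot. At first touch, $|y|$ is comparable to the tilt angle.

### 2.2 Contact Assumptions

- (A1) The bodies are rigid, and each corner is a unilateral contact.
- (A2) From first touch on, ideal constraints hold the horizontal position and the heading of the sole. The other foot is released or held, as in the next domain of the prescribed cycle.
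- (A3) Impacts are plastic in the sense of Moreau [13].

Up to second order in the tilt, (A2) says that the landing foot neither slips nor spins.

### 2.3 Corner-by-Corner Dynamics

Let $x$ denote the remaining coordinates, and let $v=\dot y$. Corner impulses do not change the momentum $M_{xx}\dot x+M_{xy}v$, where $M$ is the inertia matrix. Collect this momentum, $x$, the foothold, the clock, and any controller states in a vector $z$. The equations of motion become
$$\dot z=Z(z,y,v),\qquad \Lambda(z,y)\,dv=F(z,y,v)\,dt+\sum_i\ell_i\,d\mu_i, \tag{1}$$
where $\Lambda=M_{yy}-M_{yx}M_{xx}^{-1}M_{xy}$ is the effective inertia of the foot.

Time starts at first touch. A *motion* is a solution of (1) with $y\in K$ and $v$ of bounded variation. The measures $\mu_i$ are nonnegative and supported where $\ell_i(y)=0$. By (A3), $\ell_i(v^+)=0$ at each atom of $\mu_i$. We write $v(s)$ for the right limit, except that a motion starts from $v(0^-)$. This is the velocity after the constraints in (A2) have engaged and before any corner impulse.

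The desired landing has data $(z_*,0,w)$. We call $w$ *descending* if $\ell_i(w)<0$ for all $i$. The analysis is local. We fix a small compact neighborhood of $(z_*,0)$, a bounded range of velocities, and a time $T>0$ so short that the motions considered stay there.

All results concern every motion, and uniqueness is not used. Motions exist for analytic models with static analytic feedback. Indeed, Ballard's local existence theorem for analytic data and independent constraints [7] applies whenever $(y,v^+)\neq(0,0)$, since at most two constraints then matter. At $(0,0)$, rest is a solution under (A5) below. The impulse bound in Appendix A.1 allows continuation past accumulation times.

### 2.4 Regular and Rocking Landings

The *ideal landing* of the prescribed cycle sets $y=v=0$ and continues by
$$\dot{\bar z}=Z(\bar z,0,0),\qquad \bar z(0)=z(0).$$
The positive results use two more assumptions.

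- (A4) The closed-loop functions $Z$ and $F$ are Lipschitz.
- (A5) The ideal ground reaction $f=-F(z,0,0)$ satisfies $f^Ty\ge c|y|$ on $K$, for some $c>0$.

Assumption (A4) allows input-output linearizing laws away from their singularities, with or without saturation. Assumption (A5) says that the foot is loaded and that its center of pressure is strictly inside the sole.

**Definition 1.** The landing is *regular* at $w$ if there is a $C$ such that every motion starting near $(z_*,0,w)$ satisfies, with $\delta=|y(0)|$,
$$|z-\bar z|+|y|\le C\delta\ \text{ on }[0,T],\qquad y=0\ \text{ on }[C\sqrt\delta,T].$$

**Definition 2.** The landing *rocks* at $w$ if there is a tilt direction $\hat y\in\partial K\setminus\{0\}$ with the following property. For each torque bound there is an $\eta>0$ such that every motion with $y(0)=\delta\hat y$, $\delta>0$, that starts close enough to $(z_*,0,w)$ reaches $|y|\ge\eta$. Here the torques may be any measurable signals obeying the bound.

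A desired motion with a rocking landing is therefore not uniformly Lyapunov stable under any feedback with bounded torques.

## 3 LANDING CONDITION

### 3.1 Kinetic Geometry

Put $\Lambda_*=\Lambda(z_*,0)$ and $u\cdot v=u^T\Lambda_*v$. Lengths and angles refer to this inner product. Let $n_i$ be the inward unit normal of $K_i$, and rescale $\ell_i$ so that $\ell_i(v)=n_i\cdot v$. An impact at corner $i$ alone is the orthogonal projection $P_i$ onto $n_i^\perp$. Let $\varphi_i$ be the opening angle of $K_i$.

For neighboring corners $i$ and $j$, define:

- $e_{ij}$, the unit vector along the edge $K_i\cap K_j$;
- $\nu_{ij}$, the unit vector in $n_i^\perp$ that is orthogonal to $e_{ij}$ and points into $K_i$;
- $\kappa_{ij}=\max(n_i\cdot n_j,0)$.

Thus $\kappa_{ij}>0$ exactly when an upward impulse at one corner also drives the other upward. We have $n_j\cdot\nu_{ij}>0$ and $P_j\nu_{ij}=-(n_i\cdot n_j)\nu_{ji}$.

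### 3.2 Impact Chains

A *chain* from a descending velocity $w$ starts with $P_iw$ on some facet $K_i$. From a velocity $v$ on $K_i$, it may continue to $P_jv$ on $K_j$ if $j$ is a neighbor of $i$, $\kappa_{ij}>0$, and $n_j\cdot v<0$.

We say that $w$ *escapes* if some chain reaches a velocity $v$ with $u\cdot v>0$ for some $u\in K$. This is an open condition on $w$ and $\Lambda_*$.

Chains obey a scalar recursion. Write a velocity on $K_i$ as
$$v=-|v|(\cos\alpha\,e_{ij}+\sin\alpha\,\nu_{ij}),$$
and call $\alpha$ its *approach angle* at $e_{ij}$. If $\kappa_{ij}>0$, then
$$P_jv=-|v|(\cos\alpha\,e_{ij}-\kappa_{ij}\sin\alpha\,\nu_{ji}). \tag{2}$$
For $0\le\alpha\le\pi/2$, the approach angle of $P_jv$ at the other edge of $K_j$ is
$$\alpha'=\varphi_j+\arctan(\kappa_{ij}\tan\alpha). \tag{3}$$
Crossing a facet increases the angle, and an impact decreases it. An angle beyond $\pi/2$ means escape.

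### 3.3 Windows

**Definition 3.** *Windows* are closed convex cones $\mathcal U_i\subset n_i^\perp$, with interiors $\mathcal U_i^\circ$ in these planes, such that the following hold for nonzero $v$ and $y$:

- (W1) $P_iv\in\mathcal U_i^\circ$ whenever $v\in-K$.
- (W2) $P_jv\in\mathcal U_j^\circ$ whenever $v\in\mathcal U_i$, $j$ is a neighbor of $i$, $\kappa_{ij}>0$, and $n_j\cdot v\le0$.
- (W3) $v\cdot y<0$ whenever $v\in\mathcal U_i$ and $y\in K_i$.

A window is a sector containing $-K_i$. It is determined by its largest approach angles $\gamma_{ij}$ at the two edges of $K_i$, and (W3) says that these are below $\pi/2$. Its interior is cut out by the two inequalities $-v\cdot\nu_{ij}<(-v\cdot e_{ij})\tan\gamma_{ij}$.

Test (W1) on the edges of $K$, and test (W2) with (3). It follows that windows exist exactly when $2m$ angles $\gamma_{ij}\in(0,\pi/2)$ satisfy
$$e\cdot\nu_{ij}<(e\cdot e_{ij})\tan\gamma_{ij}\quad\text{for every edge }e\text{ of }K, \tag{4}$$
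$$\varphi_j+\arctan(\kappa_{ij}\tan\gamma_{ij})<\gamma_{jk}. \tag{5}$$
In (5), $i,j,k$ are consecutive corners in either direction.

By (W1) and (W3), windows force $e\cdot e'>0$ for all edges $e,e'$. This is the analogue of Housner's condition for a rocking block to stop at its first impact [14]. Section 6 shows that it is not sufficient.

## 4 CLOSED-LOOP STABILITY ANALYSIS

A landing has a fast regime, $|y|\ll|v|^2$, in which finite forces are negligible. It may then enter a slow regime, in which the load presses the foot flat.

### 4.1 Slow Regime

**Proposition 1 (Settling of a slow foot).** *Assume (A1)–(A5). There are $E_*,C>0$ such that the following holds. If $E_0:=|y(s)|+|v(s)|^2\le E_*$ at a time $s\le T/2$, then $|y|+|v|^2\le CE_0$ on $[s,T]$, and $y=0$ on $[s+C\sqrt{E_0},T]$. If $s=0$ and $Z$ is $C^2$, then on the latter interval*
$$|z-\bar z|\le C\big(|y(0)|+|v(0^-)|^3\big). \tag{6}$$

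**Rationale of proof:** The proof is in Appendix A.2. Small impacts cannot add up to a large change of velocity in a short time. A foot that lost almost no energy would therefore have an almost continuous velocity, which the load makes impossible. ∎

No condition on the sole or its inertia is needed here. Settling on two frictional contacts in the plane was studied by Várkonyi and Or [15].

### 4.2 Fast Regime

Consider a sequence of motions with uniformly bounded torques. Take times $s_N\le T/2$ at which $y\ne0$, $|y|/|v|^2\to0$, and $\Lambda\to\Lambda_*$. Measure length in units of $|y(s_N)|$, speed in units of $|v(s_N)|$, and time from $s_N$ in units of their ratio. A limit of the rescaled motions is called a *fast limit*. A velocity is *admissible* at $y$ if $n_i\cdot v\ge0$ whenever $y\in K_i$.

**Proposition 2 (Impacts of a fast foot).** *Under (A1)–(A3), a subsequence converges to a fast limit. Every fast limit has these properties.*

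1. *Its velocity stays constant as long as it is admissible.*
2. *In the relative interior of $K_i$, an inadmissible $v^-$ becomes $P_iv^-$.*
3. *At a nonzero point of $K_i\cap K_j$, after possibly exchanging $i$ and $j$, an inadmissible $v^-$ becomes either $P_jv^-$ or*
$$(v^-\cdot e_{ij})e_{ij}+\beta\nu_{ji},\qquad 0\le\beta\le\kappa_{ij}\max(-v^-\cdot\nu_{ij},0). \tag{7}$$
4. *If such a $v^-$ is tangent to $K_i$, the outcome is (7), without exchange, with $\beta=-\kappa_{ij}\,v^-\cdot\nu_{ij}$.*

**Rationale of proof:** The proof is in Appendix A.3. Many impacts may merge in the limit. We bound their combined effect by examining the last instant at which each corner carries force. ∎

Suppose now that windows exist. Choose an open cone $\mathcal A\supset-K\setminus\{0\}$ such that $P_iv\in\mathcal U_i^\circ$ for every $i$ and every nonzero $v\in\bar{\mathcal A}$. Call a state with $y\neq0$ *good* if $v\in\mathcal A$, or if $y\in K_i$ and $v\in\mathcal U_i^\circ$ for some $i$.

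**Proposition 3 (Contraction across impacts).** *Assume (A1)–(A4), and suppose that windows exist. There are $\varepsilon,C>0$ such that the following holds. If the state at time $s\le T/2$ is good, $|y(s)|\le\varepsilon|v(s)|^2$, and $\|\Lambda(s)-\Lambda_*\|\le\varepsilon$, then the state is good at some $s'>s$ with*
$$s'-s\le C\frac{|y(s)|}{|v(s)|},\qquad |y(s')|\le\tfrac12|y(s)|,\qquad \sup_{(s,s']}|v|\le2|v(s)|.$$

**Rationale of proof:** The proof is in Appendix A.4. A fast limit either runs straight into the apex or spirals toward it inside the windows. The original motion is sampled at an instant of exact contact, so no approximation error is passed to the next step. ∎

### 4.3 Main Theorem

**Theorem 1 (Validity of the flat-foot impact model).** *Assume (A1)–(A3).*

- *(a) If (4)–(5) are solvable and (A4)–(A5) hold, the landing is regular at every descending velocity.*
- *(b) The landing rocks at every descending velocity that escapes.*
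- *(c) Fix the sole. For every $\Lambda_*$ outside a closed set of Lebesgue measure zero, either (4)–(5) are solvable or a nonempty open set of descending velocities escapes.*

**Rationale of proof:** The proof is in Appendix A.5. Part (a) iterates Proposition 3 until Proposition 1 applies. Part (b) realizes an escaping chain by a suitable tilt. Part (c) uses a rank-one change of inertia that turns non-strict window conditions into strict ones. ∎

### 4.4 Global-Position Tracking

Consider a desired walking motion, possibly aperiodic, whose landings are flat. Let $\zeta_k$ be the error of the full state at time $T/2$ after the $k$th desired landing. It includes the global position and the foothold. Let $d_k$ be the size of a disturbance acting between this time and the next first touch.

The norms below may depend on $k$, as those given by Lyapunov functions do, provided that they are uniformly equivalent. For small $\zeta_k$ and $d_k$, we require:

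- (B1) Assumptions (A1)–(A5) hold at all landings with common constants. The pairs $(\Lambda_*,w)$ lie in a compact set on which $w$ is descending and windows exist.
- (B2) The time and state of the next first touch are within $L(\|\zeta_k\|+d_k)$ of the desired ones, and $|y|\le\vartheta\|\zeta_k\|+Ld_k$ there.
- (B3) With the ideal landing, $\|\zeta_{k+1}\|\le\varrho\|\zeta_k\|+Ld_k$.

**Theorem 2 (Transfer of tracking estimates).** *Under (B1)–(B3), there is a $C_0$, depending only on the data in (B1) and on the norms, such that corner-by-corner motions satisfy*
$$\|\zeta_{k+1}\|\le(\varrho+C_0\vartheta)\|\zeta_k\|+(1+C_0)Ld_k$$
*for small $\zeta_k$ and $d_k$. If $\varrho+C_0\vartheta<1$, then for small initial errors and disturbances,*
$$\|\zeta_k\|\le(\varrho+C_0\vartheta)^k\|\zeta_0\|+C\sup_jd_j.$$

**Rationale of proof:** The proof is in Appendix A.6. At each sampling time, Theorem 1 bounds the difference between the two models by a multiple of the tilt. ∎

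If the undisturbed controller levels the swing foot before touchdown, then $\vartheta=0$ and the rate $\varrho$ is unchanged.

## 5 EXTENSION FROM FLAT-FOOT TO HEEL-LINE LANDING

For a heel strike, let $y\in\mathbb R^2$ contain the heights of the two heel corners. Assumption (A2) now holds the horizontal position and heading of the heel line. Assumption (A5) says that both corners are loaded. The following result is a quantitative form of the classical angle condition [8].

**Proposition 4 (Heel-line landing).** *Assume (A1)–(A3). If $n_1\cdot n_2<0$ and (A4)–(A5) hold, the landing is regular at every descending velocity. If $n_1\cdot n_2>0$, it rocks at every descending velocity.*

**Rationale of proof:** The proof is in Appendix A.7. If the second impact lifts the first corner, no further corner is available to stop the foot. ∎

## 6 EXAMPLES

### 6.1 Rounded Soles

**Proposition 5 (Perimeter obstruction).** *Suppose that $\kappa_{ij}>0$ on every side, and that*
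$$\sum_i\varphi_i+2\sum_{\rm sides}\arctan\sqrt{\kappa_{ij}}>\frac{m\pi}2.$$
*Then every descending velocity escapes.*

**Rationale of proof:** The proof is in Appendix A.8. The approach angle gains a fixed amount on each circuit of the sole. ∎

Fix any $\Lambda_*$, and inscribe regular $m$-gons in a fixed circle. Then $1-\kappa_{ij}=O(m^{-2})$, while $\sum\varphi_i$ has a positive limit. Hence, for large $m$, the landing rocks at every descending velocity.

### 6.2 Rectangular Soles

Let the corners be $(\pm A,\pm B)$, and let $\Lambda_*=\operatorname{diag}(m_z,I_1,I_2)$. Define
$$a^2=\frac{m_zA^2}{I_1},\qquad b^2=\frac{m_zB^2}{I_2},\qquad S^2=1+a^2+b^2,$$
$$\kappa_1=\frac{\max(1+a^2-b^2,0)}{S^2},\qquad \kappa_2=\frac{\max(1-a^2+b^2,0)}{S^2},$$
$$\Theta=\arctan\frac S{ab}+\arctan\sqrt{\kappa_1}+\arctan\sqrt{\kappa_2}.$$

**Theorem 3 (Symmetric rectangular foot).** *Assume (A1)–(A3). If $\Theta<\pi/2$ and (A4)–(A5) hold, the landing is regular at every descending velocity. If $\Theta>\pi/2$, it rocks at every descending velocity.*

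**Rationale of proof:** The proof is in Appendix A.9. When $\Theta<\pi/2$, the windows can be taken with $\tan\gamma=\kappa^{-1/2}$ at each edge with $\kappa>0$. ∎

If $|a^2-b^2|\ge1$, the criterion reduces to $\min(a,b)>1$. If $a=b$, it reduces to
$$a^2>1+\sqrt2,$$
in agreement with the eigenvalue test of [11,12] at zero restitution.

For $1<a^2=b^2<1+\sqrt2$, all edges satisfy $e\cdot e'>0$. The ideal impulse is therefore compressive, with its center strictly inside the sole, at every descending velocity. The usual consistency check on the normal impulse is passed, yet each of these landings rocks.

As a last example, take a thin uniform foot whose leg only adds vertical mass at its center. Then $a^2=b^2\ge3$, so flat landings are regular. Its heel corners have $n_1\cdot n_2=1/S^2>0$ at zero pitch. Heel-first landings at small pitch therefore rock.

## 7 Discussion

Conditions (4)–(5) involve only the sole and the inertia at the landing posture. They can be imposed during foot design or gait planning, before any gains are chosen. When they fail, (6) still limits the modeling error of a slow landing to the tilt plus the cube of the landing speed.

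The main limitation is the contact model. Assumption (A2) supplies whatever horizontal force and torsional moment are needed, and it prescribes the behavior of the other foot. Coulomb slip, restitution, and compliance are not covered.

When windows do not exist, Theorem 1 does not decide the individual velocities that fail to escape. The constants come from compactness and are not computed. Theorem 2 takes the stability of the ideal model as a hypothesis, and its small-gain condition is only sufficient.

## 8 CONCLUSION

For plastic, no-slip contact, finitely many inequalities decide, outside a null set of inertias, whether the flat-foot impact model tolerates small tilts at all descending velocities. When they are solvable, a loaded foot under Lipschitz feedback settles in finite time with an error proportional to the tilt. When a velocity escapes, no bounded torque prevents rocking.

## A Appendix: Proofs of Propositions and Theorems

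### A.1 Basic Facts

Along a motion, $\Lambda$ is Lipschitz in time. Write $|v|_\Lambda^2=v^T\Lambda v$. A corner is *charged* on an interval if its measure does not vanish there.

**Energy.** At a contact time of corner $i$ in $(0,T)$, the height $\ell_i(y)$ is minimal, so
$$\ell_i(v^-)\le0\le\ell_i(v^+). \tag{8}$$
Together with (A3), this gives $\ell_i(v^+)=0$ for $\mu_i$-almost every time. If $u$ is constant and $\ell_i(u)=0$ for all charged corners, the chain rule yields
$$d\,\tfrac12|v-u|_\Lambda^2=\big[(v-u)^TF+\tfrac12(v-u)^T\dot\Lambda(v-u)\big]dt-\tfrac12|v^+-v^-|_\Lambda^2. \tag{9}$$
The last term is a sum of atoms at the jumps.

**Momentum.** For constant $u$,
$$d(u^T\Lambda v)=\sum_i\ell_i(u)\,d\mu_i+u^T(F+\dot\Lambda v)\,dt. \tag{10}$$
Taking $u\in\operatorname{int}K$ bounds the total impulse, and hence the variation of $v$.

**Release.** Suppose that corner $i$ is charged on a compact interval. Let $t$ be the last point in the support of the restriction of $\mu_i$. If $t$ is an atom of $\mu_i$, then $\ell_i(v(t^+))=0$. Otherwise contact times accumulate at $t$ from the left, and $\ell_i(v(t^-))=0$. We call $t^+$ or $t^-$, respectively, the *release* of corner $i$. At its release the corner has zero vertical velocity, and it receives no later impulse in the interval.

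### A.2 Proof of Proposition 1

The function $E=\frac12|v|_\Lambda^2+f^Ty$ is comparable to $|y|+|v|^2$. By (A4), $|F+f|\le C(|y|+|v|)$. Hence (9) gives
$$dE=O(E)\,dt-\tfrac12|v^+-v^-|_\Lambda^2. \tag{11}$$

**Small jumps give small oscillation.** Suppose that $v$, $F$, and $\dot\Lambda$ are bounded on $[t_1,t_2]$, and that all jumps have size at most $J$. We claim that
$$\operatorname{osc}_{[t_1,t_2]}v\le C(J+t_2-t_1). \tag{12}$$

Put $R_0=J+t_2-t_1$, and fix a large $\Gamma$. The $m$ numbers $|\ell_i(v(t_1))|$ miss an interval $(R,\Gamma R]$ with $R=\Gamma^rR_0$ and $0\le r\le m$. Let $I$ index those that are at most $R$. Let $u$ be the projection of $v(t_1)$ onto $\bigcap_{i\in I}\ker\ell_i$. Then $|v(t_1)-u|\le C_1R$.

Until a corner outside $I$ touches the ground, (9) gives $|v-u|\le C_2R$. Those corners therefore satisfy $|\ell_i(v)|\ge(\Gamma-C_3)R$. The constants do not depend on $\Gamma$. Contact times of these corners cannot accumulate at $t_1$, where their velocities are nonzero. At a first contact after $t_1$, (8) would give $|\ell_i(v^-)|\le J\le R$. This is impossible for $\Gamma>C_3+1$, which proves (12).

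**Uniform energy loss.** We claim that there are $T_0$ and $\theta<1$ such that, for small $E(s)$,
$$E\big(s+T_0\sqrt{E(s)}\big)\le\theta E(s). \tag{13}$$

Fix $T_0$, and suppose that no $\theta$ works. There is then a sequence of motions with initial energies $E_N\to0$ whose relative energy loss on these intervals tends to zero. Divide lengths by $E_N$, and divide times and speeds by $\sqrt{E_N}$. By (11), the jumps tend to zero and the rescaled energy tends uniformly to $1$.

By (12) and (10), a subsequence converges on $[0,T_0]$ to a curve with Lipschitz velocity and energy $1$. It satisfies
$$\Lambda\ddot y=-f+\sum_i\ell_i\dot\mu_i,$$
with constant $\Lambda$ and $f$. The limit measures have densities by (10), and they are supported on the contact sets.

The curve cannot visit the apex at an interior time. Its velocity there would lie in $K\cap-K=\{0\}$, and its energy would vanish. Multiplying the equation by $y$ gives $y^T\Lambda\ddot y=-f^Ty\le-c|y|$. Thus $|\ddot y|_\Lambda\ge c_1>0$ almost everywhere.

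Also, $\ell_i(\ddot y)=0$ almost everywhere on $\{\ell_i(y)=0\}$. Multiplying by $\ddot y$ therefore gives
$$f^T\ddot y=-|\ddot y|_\Lambda^2\le-c_1^2.$$
The function $f^Ty$ is nonnegative and has bounded initial value and slope. This is impossible if $T_0$ is large enough, which proves (13).

Iterating (13) gives $E=0$ after a time at most $T_0\sqrt{E(s)}/(1-\sqrt\theta)$. By (11), $E\le CE(s)$ throughout, and $E$ stays zero once it vanishes.

**Cubic estimate.** Put $D(z)=\partial_vZ(z,0,0)$ and $\tilde z=z-D(z)y$. Taylor's formula gives
$$\dot{\tilde z}=Z(\tilde z,0,0)+O(|y|+|v|^2).$$
The error term has integral $O(E_0^{3/2})$, and $\tilde z(0)-\bar z(0)=O(|y(0)|)$. Since $\tilde z=z$ after settling, Gronwall's inequality gives (6). ∎

### A.3 Proof of Proposition 2

On bounded intervals of rescaled time, the force, $\dot\Lambda$, and $\Lambda-\Lambda_*$ tend to zero. By (9) and (10), the speeds and total impulses are bounded. Hence
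$$dv^N=\sum_in_i\,d\mu_i^N+d\rho^N, \tag{14}$$
where the total variation of $\rho^N$ tends to zero. Helly's theorem gives a subsequence whose velocities converge pointwise and whose positions converge locally uniformly. By (9), the limit speed is nonincreasing.

Suppose that the limit velocity at some instant is an admissible vector $u$. Until a new corner touches, (14) shows that $u\cdot v$ is nondecreasing. Thus $u\cdot v\ge|u|^2$ and $|v|\le|u|$, which force $v=u$. This proves statement 1.

Next let $v^-$ be inadmissible at time $\tau$. Choose intervals shrinking to $\tau$ such that the velocities $v^N$ at their ends converge to $v^-$ and $v^+$. Only corners in contact at $y(\tau)$ can be charged on these intervals. At least one is charged, because $v^+$ is admissible. Pass to a subsequence on which the charged corners and their order of release are fixed.

If only $j$ is charged, then $v^+-v^-$ is parallel to $n_j$, and its release gives $n_j\cdot v^+=0$. Thus $v^+=P_jv^-$. This proves statement 2 and the first alternative in statement 3.

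Suppose that both corners are charged, and that $i$ is released no later than $j$. Impulses preserve $v\cdot e_{ij}$ and cannot decrease $v\cdot\nu_{ij}$. Along a subsequence, the velocity at the release of $i$ therefore tends to
$$v_1=(v^-\cdot e_{ij})e_{ij}+\xi\nu_{ij},\qquad \xi\ge v^-\cdot\nu_{ij}.$$
Only $j$ acts afterward. Hence $v^+=P_jv_1$ and $n_j\cdot v_1\le0$, so $\xi\le0$. The coefficient of $\nu_{ji}$ in $v^+$ is $(n_i\cdot n_j)|\xi|$. It is nonnegative by admissibility, which gives (7).

For statement 4, let $n_i\cdot v^-=0$. If $n_i\cdot n_j\le0$, every admissible outcome listed in statement 3 equals $(v^-\cdot e_{ij})e_{ij}$. If $n_i\cdot n_j>0$, impulses at both corners increase $n_i\cdot v$. Should $i$ be charged, this quantity is $o(1)$ at the start and zero at its release. Both impulses up to that instant are then $o(1)$. Only $j$ acts in the limit, so $v^+=P_jv^-$. ∎

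### A.4 Proof of Proposition 3

Suppose that the statement fails with $\varepsilon=1/N$ and $C=N$ for every $N$. Take a fast limit of the counterexamples. It starts with $|y|=|v|=1$. Either $v\in\bar{\mathcal A}$, or $y\in K_i$ and $v\in\mathcal U_i$ for some $i$.

**First contact.** If $v\in\bar{\mathcal A}$, then $v\cdot e<0$ for every edge $e$ by (W3), so $v\notin K$. The straight motion therefore reaches the apex, or a nonzero point where $v$ is inadmissible.

In the second case, the outcome lies in $\mathcal U_j^\circ$ for a facet $K_j$ through that point. For $P_jv$, this follows from the choice of $\mathcal A$. For (7) with $\beta=0$, it follows from (W1). For (7) with $\beta>0$, the outcome is a convex combination of $(v\cdot e_{ij})e_{ij}$ and $P_jP_iv$, and (W2) applies.

**Motion on the facets.** A nonzero $v\in\mathcal U_i$ is not in $K_i$, by (W3). The motion on $K_i$ thus reaches the apex, or an edge $e_{ij}$ at which $v$ is inadmissible. There we apply statement 4 of Proposition 2.

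If $\kappa_{ij}=0$, the motion follows the edge to the apex. Otherwise it enters $K_j$ with a velocity in $\mathcal U_j^\circ$, at an angle $\psi\in(0,\gamma_{jk}-\varphi_j)$ to $-e_{ij}$. By the law of sines, it reaches the next edge with $|y|$ multiplied by
$$\frac{\sin\psi}{\sin(\psi+\varphi_j)}\le\frac{\sin(\gamma_{jk}-\varphi_j)}{\sin\gamma_{jk}}<1.$$
Consequently, one of two cases occurs after finitely many impacts.

**Case 1: a straight run into the apex.** Its velocity belongs to $-K\setminus\{0\}\subset\mathcal A$. Choose an interior time of the run with $0<|y|<1/2$. Since $\mathcal A$ is open, the rescaled motions are good at this time for large $N$.

**Case 2: a crossing from $K_i$ into $K_j$ with $\kappa_{ij}>0$ and $0<|y|<1/2$.** Here $v^+\in\mathcal U_j^\circ$ and $n_i\cdot v^+>0$. Choose a short closed interval around the crossing on which $0<|y|<1/2$ and only $i$ and $j$ can touch. The measure $\mu_i^N+\mu_j^N$ is nonzero there, because the limit velocity jumps. Let $s_N'$ be the last point in the support of its restriction.

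By (14), $v^N(s_N')\to v^+$. At $s_N'$, one of the two corners is on the ground with zero outgoing vertical velocity. This follows from (A3) at an atom, and from (8) otherwise. Since $n_i\cdot v^+>0$, that corner is $j$ for large $N$. Hence $y^N(s_N')\in K_j$ and $v^N(s_N')\in\mathcal U_j^\circ$.

In both cases a good state with $|y|<1/2$ occurs within bounded rescaled time. The speed bound follows from (9). This contradicts the choice of the sequence. ∎

### A.5 Proof of Theorem 1

**Part (a).** Let $\delta=|y(0)|>0$. The initial state is good, because $w\in\mathcal A$. Apply Proposition 3 as long as $|y|\le\varepsilon|v|^2$. The successive times $s_k$ satisfy
$$|y(s_k)|\le2^{-k}\delta,\qquad s_{k+1}-s_k\le C\sqrt{2^{-k}\delta},\qquad \int_{s_k}^{s_{k+1}}|v|\,dt\le C2^{-k}\delta.$$
The elapsed time is $O(\sqrt\delta)$. Thus $\Lambda$ stays within $\varepsilon$ of $\Lambda_*$ if the initial neighborhood is small.

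If the iteration stops, then $|y|+|v|^2\le(1+1/\varepsilon)\delta$. Proposition 1 gives rest within a further time $O(\sqrt\delta)$, during which $|v|=O(\sqrt\delta)$.

If it does not stop, the motion reaches the apex at $\lim s_k$ with $v^-\in-K$. The inequalities $e^T\Lambda e'>0$ persist for $\Lambda$ near $\Lambda_*$. Since $v^+\in K$, (A3) gives
$$|v^+|_\Lambda^2=(v^+)^T\Lambda v^-\le0.$$
The foot stops, and it stays at rest by Proposition 1. The same computation covers $\delta=0$.

In every case, $\sup|y|+\int_0^T|v|\,dt\le C\delta$. Assumption (A4) and Gronwall's inequality give $|z-\bar z|\le C\delta$.

**Part (b).** Take a shortest escaping chain, starting on $K_i$. Choose $\hat y$ in the relative interior of $K_i$. If the chain has a second facet $K_j$, choose $\hat y$ so close to $e_{ij}$ that motion with velocity $P_iw$ reaches this edge at a nonzero point.

Every fast limit from these data follows the chain. Its impacts are given by statements 2 and 4 of Proposition 2. After a crossing, it moves away from the edge just crossed, by (2). If the chain has not yet escaped, its velocity is not in $K$. The motion then leaves the facet at a nonzero point of the other edge, as the chain requires.

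The fast limit is therefore determined up to a time at which $u\cdot v>0$ for a fixed $u\in K$. This holds for every sequence of motions whose initial data approach the desired ones along $\hat y$. Hence there are $c,t_1>0$ such that $u^T\Lambda v\ge c$ at time $t_1\delta$, for all such motions starting close enough.

By (10), $u^T\Lambda v\ge c-Ct$ afterward. Also $\|\Lambda-\Lambda_*\|\le Ct+o(1)$. Thus $u\cdot v\ge c/2$ on $[t_1\delta,t_2]$, where $t_2>0$ depends on the torque bound but not on $\delta$. Integration gives $u\cdot y(t_2)\ge ct_2/2-O(\delta)$, so the landing rocks.

**Part (c).** Suppose that no descending velocity escapes for $\Lambda_*$. Let $\mathcal U_i$ be the closed convex cone generated by all chain velocities on $K_i$. Then
$$P_i(-K)\subset\mathcal U_i,\qquad v\cdot y\le0\quad(v\in\mathcal U_i,\ y\in K). \tag{15}$$
Thus $\mathcal U_i$ is a sector containing $-K_i$, with opening below $\pi$. Its extreme ray of largest approach angle at $e_{ij}$ has $\ell_j<0$ and is a limit of chain directions. So $P_j$ maps this ray into $\mathcal U_j$ whenever $\kappa_{ij}>0$.

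Fix $u\in\operatorname{int}K$, and put $W=\Lambda_*^{-1}$. Let $W'=W-suu^T$ be positive definite, with $s>0$. We show that windows exist for the inertia $(W')^{-1}$. Its inner product is
$$v\cdot y+s'(u\cdot v)(u\cdot y),\qquad s'=\frac{s}{1-s|u|^2}>0.$$
For nonzero $v\in\mathcal U_i$ and $y\in K_i$, (15) gives $u\cdot v<0<u\cdot y$. Hence (W3) holds for the new inertia.

If $\ell_i(v)<0$, the new projection is $P_i'v=v+\mu W'\ell_i$ with $\mu>0$. Applying $P_i$, which fixes this vector and annihilates $W\ell_i$, gives
$$P_i'v=P_iv+\mu s\,\ell_i(u)\,P_i(-u).$$
The last term lies in $\mathcal U_i^\circ$, since $P_i$ is an open map onto $n_i^\perp$. Therefore $P_i'(-e)\in\mathcal U_i^\circ$ for every edge $e$ outside $K_i$.

Moreover, $\ell_i^TW'\ell_j<\ell_i^TW\ell_j$, so $\kappa_{ij}'>0$ implies $\kappa_{ij}>0$. For such a pair, $P_j'$ maps the extreme ray above into $\mathcal U_j^\circ$. Now widen all sectors slightly. These strict properties persist, and $-K_i\setminus\{0\}$ becomes interior to $\mathcal U_i$. By convexity, (W1)–(W3) hold.

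Call $W$ exceptional if it admits neither windows nor an escaping velocity. Both of these properties are open, so the exceptional set is closed. We have shown that it meets each line parallel to $uu^T$ at most once. It is null by Fubini's theorem, and matrix inversion preserves null sets. ∎

### A.6 Proof of Theorem 2

The arguments for Theorem 1(a) use only the windows, the cone $\mathcal A$, the bounds on the dynamics, and the closeness of $\Lambda$ to $\Lambda_*$. The sequences in those arguments may come from different systems with the same bounds. A finite cover of the compact set in (B1) therefore gives one constant and one neighborhood size for all landings.

For small $\zeta_k$ and $d_k$, (B2) puts the first touch in this neighborhood and within $T/4$ of its desired time. The foot settles before the next sample. There, the two models differ by at most $C_0(\vartheta\|\zeta_k\|+Ld_k)$. Adding (B3) proves the first estimate.

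If $\varrho+C_0\vartheta<1$ and the disturbances are small, this estimate keeps the error in a small ball. Summing the geometric series proves the second estimate. ∎

### A.7 Proof of Proposition 4

Now $K$ is a planar wedge with unit rays $e_i\in K_i$, and $e_1\cdot e_2=-n_1\cdot n_2$. The proof of Proposition 1 does not use the dimension. The proof of Proposition 2 applies with the apex in the role of an edge and the component along $e_{ij}$ omitted.

Let $n_1\cdot n_2<0$. Choose $\mathcal A\supset-K\setminus\{0\}$ such that $v\cdot e_i<0$ on $\bar{\mathcal A}\setminus\{0\}$. A fast limit with such a velocity either reaches the apex directly or meets some $K_i$. In the second case it continues to the apex with velocity $(v\cdot e_i)e_i$. Case 1 of Appendix A.4 always occurs, and the proof of Theorem 1(a) applies.

Let $n_1\cdot n_2>0$. Choose $i$ with $w\cdot e_i\ne0$, and take $\hat y=e_i$. The first impact gives $(w\cdot e_i)e_i$. If $w\cdot e_i>0$, take $u=e_i$. Otherwise the second impact gives a positive multiple of the other ray $e_j$, and we take $u=e_j$. The last two paragraphs of the proof of Theorem 1(b) give rocking. ∎

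### A.8 Proof of Proposition 5

Suppose that $w$ does not escape, and choose $i$ with $P_iw\ne0$. No nonzero chain velocity lies in $K$, so the chain can always be continued. By (2), it stays nonzero and keeps its direction around the sole. All its approach angles lie in $(0,\pi/2]$.

On this interval,
$$\alpha-\arctan(\kappa\tan\alpha)\le\frac\pi2-2\arctan\sqrt\kappa,$$
since the tangent of the left side is at most $(1-\kappa)/(2\sqrt\kappa)$. By (3) and the hypothesis, each circuit increases $\alpha$ by at least a fixed positive amount. This is a contradiction. ∎

### A.9 Proof of Theorem 3

In orthonormal coordinates, the normals are $(1,\pm a,\pm b)/S$. The edges parallel to $(a,\pm1,0)$ have coefficient $\kappa_1$, and those parallel to $(b,0,\pm1)$ have coefficient $\kappa_2$. Every facet has opening angle $\varphi$, where $\lambda:=\tan\varphi=S/(ab)$.

**The case $\Theta<\pi/2$.** We have $\kappa_1\lambda^2<1$ and $\kappa_2\lambda^2<1$. These imply $b>1$ and $a>1$, so all products of edges are positive.

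At an edge with coefficient $\kappa$, choose $\gamma=\pi/2-\arctan\sqrt\kappa$. If $\kappa=0$, choose $\gamma$ slightly below $\pi/2$. Then (5) follows from $\Theta<\pi/2$.

By symmetry, it suffices to check (4) at the edge $(a,-1,0)$ of the facet with normal $(1,a,b)/S$, with $\kappa_1>0$. There
$$\nu=\frac{(b,\ ab,\ -1-a^2)}{S\sqrt{1+a^2}}.$$
The four ratios $(e\cdot\nu)/(e\cdot e_{ij})$ are
$$0,\qquad \lambda,\qquad \frac{b^2-a^2-1}{Sab}<\lambda,\qquad \chi:=\frac2{\lambda(a^2-1)}.$$
Since $\sqrt{\kappa_1}\lambda<1$, it remains to prove $\sqrt{\kappa_1}\chi<1$.

If $\kappa_2>0$, the hypothesis gives $\sqrt{\kappa_1}<(1-\lambda\sqrt{\kappa_2})/(\lambda+\sqrt{\kappa_2})$. We also have
$$1-\kappa_2\lambda^2=\frac{(a^2-1)(b^2+1)}{a^2b^2},\qquad (1+\lambda\sqrt{\kappa_2})(\lambda+\sqrt{\kappa_2})\ge\lambda(1+\sqrt{\kappa_2})^2.$$
Together these yield
$$\sqrt{\kappa_1}\chi<\frac{2(b^2+1)}{S^2(1+\sqrt{\kappa_2})^2}=\frac{1+\kappa_2}{(1+\sqrt{\kappa_2})^2}\le1.$$

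If $\kappa_2=0$, then $a^2\ge b^2+1>2$, and
$$\kappa_1\chi^2=\frac{4a^2b^2(1+a^2-b^2)}{S^4(a^2-1)^2}<\frac{4a^4}{(a^2-1)(a^2+2)^2}\le1.$$
The last denominator exceeds its numerator by $(a^2-2)(a^4+a^2+2)$. Thus windows exist, and Theorem 1(a) applies.

**The case $\Theta>\pi/2$.** If both coefficients are positive, apply Proposition 5 and Theorem 1(b).

Otherwise, by symmetry, let $\kappa_2=0$. Then $\kappa_1\lambda^2>1$, so $b<1$. The unit edges $e_\pm$ parallel to $(b,0,\pm1)$ therefore satisfy $e_+\cdot e_-<0$. Their sum is a positive multiple of $\sum_in_i$. A descending $w$ thus has a negative product with one of them, say $e_+$.

Take $\hat y=e_+$. The two normals at this edge have a nonpositive product, so neither single projection of $w$ is admissible. Statement 3 of Proposition 2 gives $v^+=(w\cdot e_+)e_+$, and hence $v^+\cdot e_->0$. The last two paragraphs of the proof of Theorem 1(b), with $u=e_-$, show that the landing rocks. ∎
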